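# The limits of pure dynamic programming for compatible tours

Claude

*Autonomous unpublished manuscript*

**Abstract** A tour is *compatible* with a solution $x^*$ of the subtour relaxation of the Symmetric Traveling Salesman Problem if it crosses each minimum cut of $x^*$ exactly twice. Fortini, Letchford, Lodi and Wenger observed that a best compatible tour is much easier to compute in practice than an optimal tour. We determine the worst-case exponent of this problem for pure dynamic programs, that is, for $(\min,+)$ circuits. If $x^*$ is an extreme point on $n$ vertices, we show that every cut-node of its cactus has degree at most $\max\{3,n/2\}$. It follows that there are at most $(n!)^{1/2+o(1)}$ compatible tours, and that $2^{n/2}n^{O(1)}$ operations suffice. We then prove that the constant $1/2$ cannot be lowered. For every $\varepsilon>0$ and infinitely many $n$, we construct a half-integral extreme point for which every pure dynamic program needs $2^{(1/2-\varepsilon)n}$ operations. This holds even if the program has to be correct only on metric instances having that point as their unique LP optimum.

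**Keywords** Traveling salesman problem · Subtour elimination polytope · Dynamic programming · Lower bounds

**Mathematics Subject Classification** 90C27 · 90C39 · 68Q17

## 1 Introduction

An instance of the *symmetric traveling salesman problem*, or STSP, consists of a complete graph $(V,E)$ on $n$ vertices and a cost $c_e$ for each edge. One seeks a cheapest Hamiltonian circuit, or *tour*. The instance is *metric* if the costs obey the triangle inequality. The most successful exact codes (see Applegate et al. [1]) start from the *subtour relaxation*:

$$
\begin{aligned}
\min\quad & c^Tx\\
\text{s.t.}\quad & x(\delta(\{v\}))=2 && (v\in V)\\
& x(\delta(S))\ge 2 && (\emptyset\ne S\subsetneq V)\\
& x\ge 0 .
\end{aligned}
$$

Here $\delta(S)$ is the set of edges leaving $S$. The feasible region is denoted by $\mathrm{SEP}(n)$.

A set $S$ is *tight* at $x^*\in\mathrm{SEP}(n)$ if $x^*(\delta(S))=2$. A tour is *compatible* with $x^*$ if it visits the vertices of each tight set consecutively. Fortini et al. [7] proposed, as a heuristic, to compute a basic optimal solution $x^*$ and return a best compatible tour. They proved that the second step is $\mathcal{NP}$-hard. Nevertheless, in their experiments it was usually faster than solving the STSP by one to three orders of magnitude, which they considered somewhat surprising.

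The dynamic program of Burkard et al. [4] finds a best compatible tour in time that is exponential only in the largest degree of a cut-node in the cactus of minimum cuts. Examples in [7] show that this degree is unbounded. Thus, these results give no worst-case saving over the $2^nn^{O(1)}$ recursion of Bellman [2] and Held and Karp [8] for the STSP itself.

In this paper, we show that the exponent is always halved, and that no pure dynamic program can guarantee more. The main obstacle to the lower bound is that $x^*$ must be optimal for the very costs by which the tours are measured. Its support edges then have zero reduced cost, and a tour could use them to bypass any hard problem encoded in the other edges. We must make nearly all of the fractional edges useless to tours, while spending only slightly more than two vertices on each node of the encoded problem.

In Sect. 2, we collect the known facts that we need. In Sect. 3, we prove upper bounds on the degrees of cut-nodes, the number of compatible tours and the number of operations. The lower bound is proved in Sect. 4, and Sect. 5 contains some concluding remarks.

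Two comments on the scope of the lower bound are in order. First, it assumes no conjecture, but it applies only to pure dynamic programs and says nothing about branch-and-cut. Some such restriction appears unavoidable: penalising the tight cuts reduces our problem to the STSP, for which recent preprints [15,16] report subexponential algorithms of a different kind. Second, the closest earlier bounds are those of Jerrum and Snir [10] and Kluk and Nederlof [13]. The former show that the Bellman–Held–Karp recursion is essentially optimal, among pure dynamic programs, on complete digraphs. The latter apply a theorem of Raz and Spieker [14] to digraphs with many narrow layers, and obtain a bound in terms of path-width. We use the same family of digraphs, but with a fixed number of wide layers, and we combine the two arguments to obtain the exact exponent.

## 2 Tight sets and pure dynamic programs

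Let $x^*\in\mathrm{SEP}(n)$, and let $E^*=\{e\in E:x^*_e>0\}$ be its support. An edge is a *1-edge* if $x^*_e=1$, and *fractional* if $0<x^*_e<1$. Since the complement of a tight set is tight, we may fix a vertex $r$ and consider only the tight sets that avoid it.

We use the cactus of Dinitz et al. [6] in its rooted form, the *PQ-tree* (see [1]). This is an ordered tree whose leaves are the vertices of $V\setminus\{r\}$. We identify each node with the set of leaves below it. An internal node is either a P-node, with at least three children, or a Q-node, with at least two. The tight sets avoiding $r$ are exactly the nodes of the tree and the unions of consecutive children of Q-nodes.

A compatible tour is therefore obtained by permuting the children of the P-nodes, reversing some Q-nodes, and joining $r$ to both ends of the resulting sequence of leaves. Every compatible tour arises twice in this way, once in each direction.

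The *degree* $d_P$ of a P-node $P$ is one more than its number of children. The P-nodes correspond to the cut-nodes whose removal splits the cactus into four or more pieces, and $d_P$ is the number of pieces.

We will need the following standard consequence of uncrossing. Recall that a family is *laminar* if any two of its members are nested or disjoint.

**Proposition 1** (see Cornuéjols et al. [5], Boyd and Pulleyblank [3], Jain [9]) *Let $x^*$ be an extreme point of $\mathrm{SEP}(n)$, and let $\mathcal L$ be a maximal laminar family of tight sets avoiding $r$. Then the incidence vectors of the sets $\delta(S)\cap E^*$, for $S\in\mathcal L$, span $\mathbb R^{E^*}$.*

Finally, we specify the model of computation (see also Jukna [12]).

**Definition 1** A *pure dynamic program*, or *$(\min,+)$ circuit*, is a fixed sequence of operations, called *gates*. Each gate takes the minimum or the sum of two arguments. An argument may be an input variable, a real constant or the value of an earlier gate. The last gate gives the output.

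Our inputs are the edge costs. The circuit may depend on $x^*$ in any way, and no charge is made for solving the relaxation or for designing the circuit.

## 3 Some upper bounds

Throughout this section, $x^*$ is a fractional extreme point of $\mathrm{SEP}(n)$, and $f\le n$ is the number of vertices that meet a fractional edge. (An integral point is compatible only with itself.)

### 3.1 On the degrees of cut-nodes

**Theorem 1** *The P-nodes of a fractional extreme point satisfy*

$$\sum_P (d_P-3)\ \le\ \frac f2-3 .$$

*In particular, every P-node has degree at most $f/2\le n/2$.*

*Proof* We first find the size of a maximal laminar family $\mathcal L$ of tight sets avoiding $r$. It contains every node of the PQ-tree. For each Q-node with $j$ children, it also contains exactly $j-2$ further unions of consecutive children. The sum of $j-1$ over all internal nodes is $n-2$, and so

$$|\mathcal L|=2n-3-\sum_P(d_P-3). \tag{1}$$

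The 1-edges form disjoint paths, which have $n-f$ interior vertices in total. For each maximal such path $v_0,\dots,v_p$ with $p\ge1$, take the $2p+1$ tight sets

$$\{v_i\}\quad(0\le i\le p),\qquad \{v_0,\dots,v_i\}\quad(1\le i\le p).$$

No two of the sets taken are complementary. Otherwise, $V$ would be covered by at most two paths of 1-edges, possibly of length zero. The point $x^*$ would then be a convex combination of the at most two tours containing these paths, a contradiction. Replace each set containing $r$ by its complement. The resulting sets are distinct and form a laminar family, which we extend to a maximal one, $\mathcal L$.

Restricted to $E^*$, the $2p+1$ cut vectors of one path lie in a space of dimension at most $p+2$. Indeed, they are generated by the $p$ unit vectors of the path edges, the vector of fractional edges at $v_0$, and the vector of fractional edges at $v_p$. Each path thus lowers the rank by at least $p-1$, and Proposition 1 gives

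$$|E^*|\le|\mathcal L|-(n-f). \tag{2}$$

On the other hand, a vertex that meets a fractional edge meets at least three support edges. Hence $|E^*|\ge 3f/2+(n-f)$. Together with (1) and (2), this yields the inequality. The last statement follows since every term of the sum is positive. □

### 3.2 On the number of compatible tours

**Theorem 2** *Let $h=\lfloor n/2\rfloor$. A fractional extreme point of $\mathrm{SEP}(n)$ has at most $2^{n-h-1}(h-1)!$ compatible tours.*

*Proof* If there are $q$ Q-nodes, the number of compatible tours is $2^{q-1}\prod_P(d_P-1)!$. Counting children as above gives $q\le n-2-\sum_P(d_P-2)$. The number is therefore at most

$$2^{n-3}\prod_P\frac{(d_P-1)!}{2^{d_P-2}}=2^{n-3}\prod_P\ \prod_{j=3}^{d_P-1}\frac j2 .$$

By Theorem 1, the double product has at most $h-3$ factors. The $i$th smallest of them is at most $(i+2)/2$. So the expression is at most $2^{n-3}\prod_{j=3}^{h-1}(j/2)=2^{n-h-1}(h-1)!$. □

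Both theorems hold with equality for the points in [7, Theorem 3], which exist whenever $n\ge12$ is a multiple of 6. Up to complements, the non-singleton tight sets of those points are $n/2$ disjoint pairs. Thus, the cut-nodes exhibited in [7] have the largest possible degree.

### 3.3 On the number of operations

**Corollary 1** *For every fractional extreme point $x^*$, there is a $(\min,+)$ circuit with $2^{f/2}n^{O(1)}$ gates that returns the cost of a best compatible tour for every cost vector.*

*Proof* We use the recursion of [4]. For a node $S$, let $F_S(s,u)$ be the least cost of a path from $s$ to $u$ that lists $S$ in an order allowed by the tree. For a non-empty set $X$ of children of $S$, define $G_X(s,u)$ in the same way for their union. At a P-node, we have $G_{\{C\}}=F_C$ and

$$G_X(s,u)=\min_{C\in X}\ \min_{v,w}\ \big\{G_{X\setminus\{C\}}(s,v)+c_{vw}+F_C(w,u)\big\}.$$

At a Q-node, we need only the initial segments $X$, with $C$ the last child in $X$, and we allow the complete path to be reversed. Infeasible combinations of indices do not depend on $c$ and are omitted. The output is the minimum of $c_{rs}+F_{V\setminus\{r\}}(s,u)+c_{ur}$. By Theorem 1, at most $2^{f/2}$ sets $X$ occur at any P-node. □

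## 4 A matching lower bound

A large cut-node does not by itself force a large circuit, since the heuristic only meets cost vectors for which $x^*$ is optimal. Accordingly, let $\mathcal C(x^*)$ denote the set of real metric cost vectors for which $x^*$ is the *unique* optimal solution of the subtour relaxation. We will require the circuit to be correct only on $\mathcal C(x^*)$.

Let $t,m\ge5$ be integers coprime to 6, and put $k=tm$. For $v\in\mathbb Z_k$, let $\lambda(v)\in\{0,\dots,t-1\}$ be the residue of $v$ modulo $t$. The sets $L_i=\lambda^{-1}(i)$, with indices modulo $t$, are called *layers*. Let $D$ be the digraph on $\mathbb Z_k$ that has all arcs from $L_i$ to $L_{i+1}$, for every $i$. We write $A$ for its arc set and $\mathcal H$ for the set of its Hamiltonian circuits.

Choosing a bijection from each layer to the next gives $(m!)^t$ *circuit covers* of $D$. A cover is Hamiltonian exactly when the composition of its bijections is an $m$-cycle. Hence

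$$|\mathcal H|=(m!)^t/m. \tag{3}$$

The proof has three steps: constructing the extreme point, encoding the arcs of $D$ in the costs, and counting gates.

### 4.1 Step 1: constructing the extreme point

Call a node $v$ of $D$ *special* if $\lambda(v)\in\{0,1\}$, and *ordinary* otherwise. We replace each node $v$ by a *cluster* $C_v$ of vertices, which includes an *entry* $v^-$ and an *exit* $v^+$. The non-zero values of $x^*$ are as follows.

- If $v$ is ordinary, then $C_v=\{v^-,v^+\}$, as in the transformation of Jonker and Volgenant [11]. The edge $v^-v^+$ has value 1. Edges of value $1/2$ join $(v-2)^+$ and $(v-3)^+$ to $v^-$.
- If $v$ is special, then $C_v=\{a_1,a_2,b_1,b_2,v^+\}$, with $v^-=b_2$. (We suppress the dependence of $a_i$ and $b_i$ on $v$.) The edges $a_1b_1$ and $a_2b_2$ have value 1. The edges $a_1a_2$, $b_1b_2$, $b_1v^+$ and $b_2v^+$ have value $1/2$. Edges of value $1/2$ join $(v-2)^+$ to $a_1$ and $(v-3)^+$ to $a_2$.

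In both cases, we say that the edges from $(v-2)^+$ and $(v-3)^+$ *enter* $C_v$. Every degree equation holds, and the number of vertices is

$$n=2k+6m=(2+6/t)\,k. \tag{4}$$

Let $\mathcal T$ consist of all the clusters, together with the sets $\{a_1,b_1\}$, $\{a_2,b_2\}$ and $\{a_1,a_2,b_1,b_2\}$ in each special cluster.

**Lemma 1** *The point $x^*$ lies in $\mathrm{SEP}(n)$. Its tight sets are the singletons, the members of $\mathcal T$, and their complements.*

*Proof* First consider a non-empty subset $S$ of one cluster. By the degree equations, $x^*(\delta(S))\ge2$ exactly when the weight inside $S$ is at most $|S|-1$, and the cases of equality correspond. Ordinary clusters are immediate. In a special cluster:

- the only pairs of weight 1 are $\{a_1,b_1\}$ and $\{a_2,b_2\}$;
- every triple has weight at most $3/2$;
- the whole cluster has weight 4, and deleting $v^+$, $a_i$ or $b_i$ leaves weight $3$, $5/2$ or $2$, respectively.

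So the lemma is correct for subsets of a cluster.

Next, let $\Gamma$ be the digraph on $\mathbb Z_k$ with arcs $(u,u+2)$ and $(u,u+3)$. For $U\subseteq\mathbb Z_k$, let $\gamma(U)$ be the number of its arcs with exactly one end in $U$. We claim that

$$\gamma(U)\ge6\qquad\text{if } 2\le|U|\le k-2. \tag{5}$$

Since $k$ is coprime to 6, each of the two types of arc forms a Hamiltonian circuit. So (5) can fail only if $U$ is an interval of both circuits. After complementing and translating, we may suppose that $U=\{0,2,\dots,2s-2\}$, with $s\ge2$ and $2s-2\le k-3$. To be an interval of the second circuit, $U$ must have $s-1$ elements $u$ with $u+3\in U$. By parity, the only candidate is $u=k-3$. This forces $s=2$ and $k=5$, a contradiction.

Now let $S$ be any non-empty proper subset of $V$, and put $U=\{v:v^+\in S\}$. Let $\mu_v$ be the weight of the edges of $\delta(S)$ that lie inside $C_v$ or enter it, so that $x^*(\delta(S))=\sum_v\mu_v$. Let $\gamma_v\le2$ be the number of arcs counted by $\gamma(U)$ that have head $v$. If $S$ does not split $C_v$, then $\mu_v=\gamma_v/2$. If it does, then $\mu_v\ge1$, since the support inside $C_v$ is either a 1-edge or a 2-edge-connected graph with values at least $1/2$. Thus $x^*(\delta(S))\ge\gamma(U)/2$.

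By (5) and complementation, only the cases $|U|\le1$ remain.

1. Suppose that $U=\{u\}$. Then $x^*(\delta(S))\ge\gamma(U)/2=2$. For $v\ne u$ we have $\gamma_v\le1$, so splitting $C_v$ makes this inequality strict. Hence $S$ can be tight only if $S\subseteq C_u$.
2. Suppose that $U=\emptyset$. Every support edge between clusters meets an exit, and so $x^*(\delta(S))=\sum_v x^*(\delta(S\cap C_v))$. This is at least 2, with equality only if $S$ lies in one cluster. □

**Lemma 2** *If $y\in\mathrm{SEP}(n)$ vanishes outside $E^*$, and every member of $\mathcal T$ is tight at $y$, then $y=x^*$. In particular, $x^*$ is an extreme point.*

*Proof* The tight pairs give $y_e=1$ on all 1-edges of $x^*$. For every $v$, the sets $\{v^+\}$, $C_v\setminus\{v^+\}$ and $C_v$ are tight at $y$. Therefore the two edges entering $C_v$ have total value 1, and so do the two edges from $v^+$ to other clusters.

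Let $p_v$ be the value of the edge entering $C_v$ from $(v-2)^+$. At the exit $u^+$ we obtain $p_{u+2}+(1-p_{u+3})=1$. So all the $p_v$ have a common value $p$.

In a special cluster, the degree equations at $a_1$ and $a_2$ give $p=1-y_{a_1a_2}=1-p$. Hence $p=y_{a_1a_2}=1/2$. Tightness of $\{a_1,a_2,b_1,b_2\}$ now gives $y_{b_1b_2}=1/2$, and the degree equations at $b_1$ and $b_2$ fix the last two edges. □

### 4.2 Step 2: choosing the costs

For an arc $(u,v)\in A$, call $u^+v^-$ an *arc edge*. No arc edge belongs to $E^*$, since an arc of $D$ advances by one layer, whereas a support edge between clusters advances by two or three. Given $z\in[0,1]^A$, define

$$
w_e=\begin{cases}0 & \text{if } e\in E^*,\\ 1+z_{uv} & \text{if } e=u^+v^- \text{ is an arc edge},\\ 2k+1 & \text{otherwise.}\end{cases}
$$

Put $K=2k+7$ and

$$c_e(z)=K+|\{S\in\mathcal T: e\in\delta(S)\}|+w_e .$$

Also write $\kappa=Kn+2|\mathcal T|+k$ and $\tau(z)=\min_{H\in\mathcal H}z(H)$.

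Each $H\in\mathcal H$ yields a tour $T_H$. It uses the arc edges of $H$, the edge inside each ordinary cluster, and the path $b_2,a_2,a_1,b_1,v^+$ inside each special cluster. By Lemma 1, this tour is compatible with $x^*$. Its cost is $\kappa+z(H)$.

**Lemma 3** *For every $z\in[0,1]^A$, we have $c(z)\in\mathcal C(x^*)$. Every best compatible tour is of the form $T_H$, and its cost is $\kappa+\tau(z)$.*

*Proof* A vertex lies in at most three members of $\mathcal T$. So all costs lie in $[K,2K]$, and the instance is metric. For $y\in\mathrm{SEP}(n)$,

$$c(z)^Ty=Kn+\sum_{S\in\mathcal T}y(\delta(S))+w^Ty\ \ge\ Kn+2|\mathcal T| .$$

By Lemma 2, equality holds exactly for $y=x^*$. This proves the first statement.

Let $T$ be a best compatible tour. Its cost is $Kn+2|\mathcal T|+w(T)$, and comparison with any $T_H$ gives $w(T)\le2k$. So $T$ uses only support edges and arc edges.

Since the clusters are tight, $T$ has exactly $k$ edges between clusters. Each of them meets exactly one exit. No exit can meet two of them, because its cluster is visited consecutively. Hence every exit meets exactly one, and every cluster meets exactly one more at a vertex other than its exit. There is thus a cyclic permutation $\pi$ of $\mathbb Z_k$ such that $T$ joins $u^+$ to $C_{\pi(u)}$ for every $u$.

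Define the *excess* of an edge from $u^+$ to $C_v$ to be $\lambda(v)-\lambda(u+1)$. The total excess of the $k$ edges is

$$\sum_u\lambda(\pi(u))-\sum_u\lambda(u+1)=0. \tag{6}$$

An arc edge has excess 0. A support edge entering an ordinary cluster $C_v$ has excess 1 or 2, since $u+1\in\{v-1,v-2\}$ and $\lambda(v)\ge2$.

It remains to consider a special cluster $C_v$. Follow $T$ through it, starting at $v^+$. The next vertex is some $b_i$. Since $\{a_i,b_i\}$ is tight, this is followed by $a_i$, and then necessarily by $a_{3-i}$ and $b_{3-i}$. Both $a_1$ and $a_2$ are interior to this path, so $T$ uses no support edge entering $C_v$.

Consequently, no edge of $T$ has negative excess. By (6), all $k$ edges between clusters are arc edges. Each special cluster is then entered at $b_2$, and $T=T_H$ for some $H\in\mathcal H$. □

*Example* Let $t=m=5$, so that $k=25$ and $n=80$. The ordinary cluster $C_7$ is entered from $5^+$ and $4^+$, with excess 1 and 2. The special cluster $C_5$ is entered from $3^+$ and $2^+$, with excess $-4$ and $-3$. The fractional point balances the positive terms against the negative ones. A best compatible tour has no access to the negative terms, and so it must avoid the positive ones too.

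### 4.3 Step 3: counting gates

Let $\Omega_s$ be the set of pairs $(\pi,\rho)$ of permutations of $s$ objects for which $\pi\rho$ is an $s$-cycle. A *rectangle* is a subset of $\Omega_s$ of the form $I\times J$. We need the following known result.

**Proposition 2** (Raz and Spieker [14]; see [13, Lemma 4.4]) *Every covering of $\Omega_s$ by rectangles uses $2^{\Omega(s\log\log s)}$ of them.*

A standard symmetry argument turns this into a bound on each rectangle:

$$|I\times J|\le(s!)^2\,2^{-\Omega(s\log\log s)}. \tag{7}$$

Indeed, the maps $(\pi,\rho)\mapsto(\alpha\pi\beta^{-1},\beta\rho\alpha^{-1})$, for permutations $\alpha$ and $\beta$, act transitively on $\Omega_s$ and take rectangles to rectangles. If a rectangle contains a fraction $\varphi$ of $\Omega_s$, then $O(s\log s)/\varphi$ random images of it cover $\Omega_s$ with positive probability. Proposition 2 now gives (7).

From here on, we identify arc sets with their incidence vectors, and write $X+Y=\{x+y:x\in X,\ y\in Y\}$.

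**Definition 2** A *box* is a set $X_1+X_2+X_3\subseteq\mathcal H$, where each $X_j$ is a non-empty family of arc sets of size at most $k/2$.

**Lemma 4** *Fix $t$ and $0<\eta<1$. If $m$ is large enough, every box has at most $2^{-(1-\eta)k}(m!)^t$ members.*

*Proof* Exchanging one member of $X_j$ for another turns a Hamiltonian circuit into a Hamiltonian circuit. So all members of $X_j$ have the same set $U_j$ of tails and the same set $W_j$ of heads. The sets $U_j$ partition $\mathbb Z_k$, and so do the sets $W_j$.

Choose $0<\theta<1/(4t)$ so small that $b=\lceil(1/2+t\theta)m\rceil$ satisfies $\binom mb\ge2^{(1-\eta)m}$ for all large $m$. There are two cases.

*Case 1: for some $i$ and $j$, the set $Z=(U_j\setminus W_j)\cap L_i$ has size $s\ge\theta m$.*

Call two circuit covers equivalent if they have the same arcs not meeting $Z$. Each class has $(s!)^2$ members. Consider a class that meets the box. Its common arcs form $s$ paths, which cover all nodes outside $Z$. A member of the class is given by a bijection from $Z$ to these paths and a bijection from the paths to $Z$. It is Hamiltonian exactly when their composition is an $s$-cycle.

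In any member of the box, the arcs leaving $Z$ lie in the $j$th part, whereas the arcs entering $Z$ lie in the other two parts. Let $H$ and $H'$ belong to both the box and the class. Combine the $j$th part of $H$ with the other parts of $H'$. The result lies in the box. It contains all the common arcs, because the tail of an arc determines its part. It also has the first bijection of $H$ and the second bijection of $H'$.

The box therefore meets each class in a rectangle. By (7), it has at most $2^{-\Omega(s\log\log s)}(m!)^t$ members. Since $s\ge\theta k/t$, this is at most $2^{-k}(m!)^t$ for large $m$.

*Case 2: all of these sets have size less than $\theta m$.*

Put $n_{ji}=|U_j\cap L_i|$. Since $|W_j\cap L_i|=n_{j,i-1}$, we have $n_{ji}\le n_{j,i-1}+\theta m$. Since $|U_j|\le k/2$, some layer has $n_{ji}\le m/2$. Going once around the layers, we find that $n_{ji}\le b$ for all $i$ and $j$.

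Now $n_{1i}+n_{2i}+n_{3i}=m$. A product of factorials does not decrease when a unit is moved from a smaller argument to a larger one. Hence $n_{1i}!\,n_{2i}!\,n_{3i}!\le b!\,(m-b)!$. A member of $X_j$ consists of a bijection from $U_j\cap L_i$ to $W_j\cap L_{i+1}$ for each $i$. So the size of the box is at most

$$\prod_i\prod_j n_{ji}!\ \le\ (m!)^t\binom mb^{-t}\ \le\ 2^{-(1-\eta)k}(m!)^t. \qquad\square$$

The next lemma follows the method of Jerrum and Snir [10]. Some extra care is needed, because our circuits may use constants and are known to be correct only on a bounded set.

**Lemma 5** *If a $(\min,+)$ circuit with $N$ gates returns $\kappa+\tau(z)$ for all $z\in[0,1]^A$, then $\mathcal H$ is a union of at most $N$ boxes.*

*Proof* By distributivity, each gate computes the minimum of a finite set of *terms* $\alpha^Tz+\beta$, where $\alpha$ is a non-negative integer vector. A minimum gate takes the union of the sets of its arguments, and a sum gate takes all pairwise sums. Call a term of a gate *active* if it attains the value of that gate at $z^\circ=(1/2,\dots,1/2)$.

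We claim that the vectors $\alpha$ of the active output terms are exactly the members of $\mathcal H$. For each $H\in\mathcal H$, the output equals $\kappa+z(H)$ on a non-empty open subset of the cube, close to the corner that is 0 on $H$ and 1 elsewhere. Since there are finitely many terms, $\kappa+z(H)$ is one of them. It is active, because $\tau(z^\circ)=k/2$.

Conversely, evaluating any output term at $z=0$ and at $z=(1,\dots,1)$ gives

$$\beta\ge\kappa,\qquad \beta+\sum_{a\in A}\alpha_a\ge\kappa+k .$$

For an active term, both inequalities must be equations. Now let $z$ be 0 on the support of $\alpha$ and 1 elsewhere. The term has value $\kappa$, so $\tau(z)=0$. The support of $\alpha$ therefore contains a Hamiltonian circuit. As $\sum_a\alpha_a=k$, we obtain $\alpha\in\mathcal H$, which proves the claim.

For a gate, variable or constant $g$, let $X_g$ be the set of vectors of its active terms. Let $Y_g$ be the set of non-negative integer vectors $y$ with $X_g+\{y\}\subseteq\mathcal H$. If $g$ is the sum of $g'$ and $g''$, then $X_g=X_{g'}+X_{g''}$. If it is their minimum, then $X_g$ is the union of the sets of those arguments that attain the minimum at $z^\circ$.

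Given $H\in\mathcal H$, walk backwards from the output. At the current gate $g$, maintain a decomposition $H=h+y$, where $h\in X_g$ has more than $k/2$ arcs and $y\in Y_g$. Initially, $h=H$ and $y=0$.

- At a minimum gate, move to an argument $g'$ with $h\in X_{g'}\subseteq X_g$.
- At a sum gate, write $h=h'+h''$ with $h'\in X_{g'}$ and $h''\in X_{g''}$. If one summand has more than $k/2$ arcs, move to its argument and add the other summand to $y$. Otherwise, stop.

A variable or constant contributes at most one arc, so the walk stops at a sum gate $g$. Then $H\in X_{g'}+X_{g''}+Y_g\subseteq\mathcal H$. Within each of these three families, all members have the same size. The sizes are those of $h'$, $h''$ and $y$, and so they are at most $k/2$. Thus $H$ lies in a box that depends only on $g$. □

We can now prove the main result.

**Theorem 3** *For every $\varepsilon>0$, there are infinitely many $n$ for which $\mathrm{SEP}(n)$ has a half-integral extreme point $x^*$ with the following properties.*

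1. *Every $(\min,+)$ circuit that returns the cost of a best compatible tour for all $c\in\mathcal C(x^*)$ has at least $2^{(1/2-\varepsilon)n}$ gates.*
2. *At least $(n!)^{1/2-\varepsilon}$ different tours occur as the unique best compatible tour for some $c\in\mathcal C(x^*)$.*

*Proof* Fix $t\ge5$ coprime to 6 and $0<\eta<1$ such that

$$\frac{1-\eta}{2+6/t}>\frac12-\varepsilon .$$

Let $m$ be large and coprime to 6, and take the point $x^*$ of Subsect. 4.1.

Consider a circuit with $N$ gates that is correct on $\mathcal C(x^*)$. Each $c_e(z)$ is either a constant, or a constant plus one coordinate of $z$. Substituting $c(z)$ for the inputs therefore adds at most $n^2$ gates. By Lemma 3, the new circuit returns $\kappa+\tau(z)$ on $[0,1]^A$. Lemmas 4 and 5, together with (3), give

$$N+n^2\ \ge\ 2^{(1-\eta)k}/m .$$

By (4) and the choice of $t$ and $\eta$, the first property holds for large $m$.

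For the second, let $z$ be 0 on some $H\in\mathcal H$ and 1 elsewhere. By Lemma 3, $T_H$ is then the unique best compatible tour. The tours $T_H$ are distinct. Since $t$ is fixed, (3) gives $\log|\mathcal H|=(1-o(1))\,k\log k$. By (4), this exceeds $(1/2-\varepsilon)\log n!$ for large $m$. □

## 5 Concluding remarks

We have shown that compatibility with a basic solution of the subtour relaxation leaves at most about the square root of the number of tours. It also reduces the work of the classical dynamic program to about its square root. This gives a worst-case counterpart to the savings observed in [7], although those were obtained with branch-and-cut.

By Theorem 3, neither exponent can be improved by a more careful inspection of $x^*$. No pure dynamic program designed for $x^*$ achieves a smaller exponent in general. Nor can the exponent in the number of tours be lowered by discarding the compatible tours that are never best when $x^*$ is optimal.

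Two questions remain. The first is whether the lower bound can be sharpened to $2^{n/2}/n^{O(1)}$. The second is what happens for Euclidean instances, such as many of those tested in [7], to which our construction does not apply.
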